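# Sparse XOR Constraints and Minimum Distance: A Short Proof of the Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model counters add random XOR constraints to a Boolean formula and test whether any model survives. Short constraints are cheaper to solve, but they make the number of survivors more variable. Boreale and Gorla bounded this variance in terms of the minimum Hamming distance between models. Their proof uses the Ray-Chaudhuri–Wilson theorem, a linear program, and a reduction to formulae with a prescribed number of models. We give a short, self-contained proof of exactly the same bound that needs none of these. We flip a few bits in each model and subtract a constant from each term of a sum. Counting the possible flips then sharpens the bound.

## 1 Introduction

Given a Boolean formula $\phi$, the problem #SAT asks for the number $\#\phi$ of its models. It is #P-complete [12], but an estimate is often enough. For instance, the maximum min-entropy leakage of a deterministic program is the logarithm of the number of its possible outputs [11], so a constant-factor error in the count costs only a constant number of bits.

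A standard method of estimation [13, 5] conjoins $\phi$ with $s$ random XOR constraints and calls a SAT solver (Section 2). On average, a fraction $2^{-s}$ of the models survives. The solver's answer is reliable when the variance of the number of survivors is small compared with its squared mean. For sparse constraints, Ermon, Gomes, Sabharwal and Selman [3] bounded this variance for arbitrary formulae. Boreale and Gorla [2, Theorem 3.9] extended the bound to take advantage of a minimum distance $d$ between models.

This paper gives a simpler proof of the latter theorem, with the same hypotheses and constants (Section 3). After the usual second-moment identity, two observations suffice. First, models remain distinct when fewer than $d/2$ bits of each are flipped, which bounds the number of models at each distance from a given one. Second, once a suitable constant is subtracted from every term of the second moment, the distant models contribute nothing positive and can be discarded. Both devices are classical. What is new here is their use in place of the main steps of [2].

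We then compare the two proofs and derive a sharper bound (Section 4). Related work and the origins of the ingredients are discussed last (Section 5).

## 2 The counting algorithm

Fix a formula $\phi(y_1,\dots,y_m)$. Let $\Sigma\subseteq\mathbb F_2^m$ be its set of models and let $M=\#\phi=|\Sigma|$. We write $|x|$ for the number of ones in a word $x$, so that $|\sigma\oplus\tau|$ is the Hamming distance between $\sigma$ and $\tau$.

Fix also an integer $s\ge1$ and a density $\lambda\in(0,\frac12]$. A random XOR constraint is an equation $a\cdot y=a_0$ over $\mathbb F_2$, where $a=(a_1,\dots,a_m)$. The bits $a_0,\dots,a_m$ are independent, $a_0$ is uniform, and $\Pr(a_i=1)=\lambda$ for $i\ge1$. The expected length of a constraint is thus $\lambda m$.

Draw $s$ independent constraints. Let $T_s$ be the number of models that satisfy all of them, and let $\mu_s=E[T_s]$. The algorithm answers "many models" if $T_s>0$ and "few models" otherwise. For $M>0$,

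$$
\Pr(T_s>0)\le\mu_s,
\qquad
\Pr(T_s=0)\le\frac{v}{1+v},
\quad\text{where } v=\frac{\operatorname{var}(T_s)}{\mu_s^2}.
$$

The first inequality is Markov's. The second rearranges the Cauchy–Schwarz inequality $\mu_s^2\le E[T_s^2]\Pr(T_s>0)$. The task is therefore to bound $v$ when $M$ is large. Following [2], for $\beta>0$ we call $\lambda$ *$(\phi,s,\beta)$-feasible* if $M>2^{s+\beta}$ implies $v<1$.

## 3 The variance with sparse XORs

Put $\rho=1-2\lambda\in[0,1)$ and

$$f(j)=(1+\rho^j)^s\qquad(j=0,1,\dots,m),$$

with $0^0=1$. The function $f$ is positive and non-increasing, and $f(0)=2^s$.

**Lemma 3.1.** *If $M>0$, then $\mu_s=M2^{-s}$ and*

$$
1+\frac{\operatorname{var}(T_s)}{\mu_s^2}=\frac1{M^2}\sum_{\sigma,\tau\in\Sigma}f(|\sigma\oplus\tau|).
$$

**Proof.** Whatever $a$ is, $\sigma$ satisfies $a\cdot y=a_0$ with probability $\frac12$. Hence $\mu_s=M2^{-s}$. When $\sigma$ satisfies the constraint, $\tau$ does too if and only if $a\cdot z=0$, where $z=\sigma\oplus\tau$. Since

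$$E[(-1)^{a\cdot z}]=\prod_{i:\,z_i=1}E[(-1)^{a_i}]=\rho^{|z|},$$

this event has probability $(1+\rho^{|z|})/2$. So $\sigma$ and $\tau$ both satisfy all $s$ constraints with probability $4^{-s}f(|z|)$. Sum over $\sigma,\tau$ to get $E[T_s^2]$, and divide by $\mu_s^2$. ∎

For an integer $d\ge1$, let $r=\lceil d/2\rceil-1$, so that $2r<d$. For $d\le j\le m$, define

$$
l_j=\begin{cases} j-r & \text{if } j\le m/2,\\ \max\{0,\,m-j-r\} & \text{if } j>m/2.\end{cases}
$$

**Lemma 3.2.** *Suppose that distinct models are at distance at least $d$. For $\sigma\in\Sigma$ and $d\le j\le m$, at most $\binom m{l_j}$ models are at distance $j$ from $\sigma$.*

**Proof.** Translate so that $\sigma=0$, and consider the models with $j$ ones. If $j\le m/2$, flip $r$ ones in each, leaving $l_j$ ones. If $j>m/2$, flip $\min\{r,m-j\}$ zeros in each, leaving $l_j$ zeros. In either case there are $\binom m{l_j}$ possible results. Two models with the same result are within distance $2r<d$, and so are equal. ∎

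The following quantity is the one in [2, Definition 3.8].

**Definition 3.3.** For $\beta>0$, let $N=\lceil2^{s+\beta}\rceil$. Let $w^*$ be the least $w\in\{d,\dots,m\}$ such that $\sum_{j=d}^{w}\binom m{l_j}\ge N-1$, or $0$ if there is none. Set $N^*=\sum_{j=d}^{w^*-1}\binom m{l_j}$ and

$$
B(s,m,\beta,d,\lambda)=2^{-\beta}+2^{-s-\beta}\left(\sum_{j=d}^{w^*-1}\binom m{l_j}f(j)+(N-1-N^*)f(w^*)\right)-1 .
$$

**Theorem 3.4 (upper bound; Boreale and Gorla).** *If distinct models of $\phi$ are at distance at least $d$ and $\#\phi>2^{s+\beta}$, then*

$$\frac{\operatorname{var}(T_s)}{\mu_s^2}\le B(s,m,\beta,d,\lambda).$$

**Proof.** Let $c=f(w^*)$ and fix $\sigma\in\Sigma$. In the sum on the left below, $\sigma$ itself contributes $2^s-c$. Any other model at distance $w^*$ or more contributes at most $0$. The remaining models contribute non-negative terms, and Lemma 3.2 bounds their number at each distance. Hence

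$$
\sum_{\tau\in\Sigma}\bigl(f(|\sigma\oplus\tau|)-c\bigr)\;\le\;(2^s-c)+\sum_{j=d}^{w^*-1}\binom m{l_j}\bigl(f(j)-c\bigr)\;=:\;K .
$$

Sum over $\sigma$ and apply Lemma 3.1. Since $c,K\ge0$ and $M,N\ge2^{s+\beta}$,

$$
1+\frac{\operatorname{var}(T_s)}{\mu_s^2}\;\le\;c+\frac KM\;\le\;\frac{Nc+K}{2^{s+\beta}}\;=\;1+B(s,m,\beta,d,\lambda).
$$

The last equality is Definition 3.3, because the coefficient of $c$ in $Nc+K$ is $N-1-N^*$. ∎

The feasibility criterion of [2, Corollary 3.10] follows as it does there. Let $\lambda_1^*$ be the infimum of the $\lambda\in(0,\frac12]$ with $B(s,m,\beta,d,\lambda)\le1$, where $\inf\emptyset=+\infty$.

**Corollary 3.5 (feasibility).** *If distinct models of $\phi$ are at distance at least $d$ and $\lambda_1^*<\lambda\le\frac12$, then $\lambda$ is $(\phi,s,\beta)$-feasible.*

**Proof.** Suppose $M>2^{s+\beta}$. Lemma 3.2 gives $\sum_{j=d}^m\binom m{l_j}\ge M-1\ge N-1>0$. Thus $w^*\ge d$, and $N^*<N-1$ by the minimality of $w^*$. Neither $w^*$ nor $N^*$ depends on $\lambda$, so $B$ is strictly decreasing in $\lambda$. Hence $B<1$ for $\lambda>\lambda_1^*$, and Theorem 3.4 applies. ∎

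## 4 Evaluation

### 4.1 Comparison with the original proof

The table matches the steps of the two proofs. Statement numbers in the middle column refer to the arXiv version of [2].

| Step | In [2] | Here |
|---|---|---|
| Second moment | Parity case analysis on three sets of variables (Lemmas 3.1, 3.4) | The standard computation with the single parity $a\cdot(\sigma\oplus\tau)$ |
| Models at distance $j$ | Analysis of intersection sizes, then the Ray-Chaudhuri–Wilson theorem [10], quoted without proof (Lemmas 3.5, 3.6) | One injection |
| Sum over distances | Optimal solution of a linear program (Lemma 3.7) | Non-positive terms are dropped |
| More than $N$ models | Passage to a formula with exactly $N$ models (proof of Theorem 3.9) | No separate step |

The second row is the main saving, since it removes the only substantial external theorem from the proof.

The last row also affects what is proved. The reduction in [2] is justified by the fact that deleting models cannot decrease $\Pr(T_s=0)$. That suffices for the algorithm, but it does not compare the relative variances of the two formulae. The proof above establishes the stated variance inequality for $\phi$ itself, for every $M>2^{s+\beta}$.

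### 4.2 A sharper bound

The proof of Theorem 3.4 never uses how $w^*$ was chosen, and the proof of Lemma 3.2 uses just one way of flipping each model. Using all of them gives more. For $d\le j\le m$, let

$$b_j=\left\lfloor \binom m{l_j}\Big/\binom{\min\{j,m-j\}}{l_j}\right\rfloor .$$

**Proposition 4.1.** *Under the hypotheses of Theorem 3.4, every $w\in\{d,\dots,m\}$ satisfies*

$$
\frac{\operatorname{var}(T_s)}{\mu_s^2}\le 2^{-\beta}+2^{-s-\beta}\left(\sum_{j=d}^{w-1}b_jf(j)+\Bigl(N-1-\sum_{j=d}^{w-1}b_j\Bigr)f(w)\right)-1 .
$$

*For $w=w^*$, the right-hand side is at most $B(s,m,\beta,d,\lambda)$.*

**Proof.** In the proof of Lemma 3.2, each model has $\binom{\min\{j,m-j\}}{l_j}$ possible results, and different models have none in common. So at most $b_j$ models are at distance $j$ from $\sigma$. Repeat the proof of Theorem 3.4 with $w$ in place of $w^*$ and $b_j$ in place of $\binom m{l_j}$. For $w=w^*$, this replacement does not increase $K$. ∎

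For example, take $m=50$, $s=13$, $\beta=2$ and $d=5$. According to [2, Table 1], achieving $B\le0.8$ requires an expected constraint length of $11.76$. Here $N=32768$, $b_5=1960$ and $b_6=15353$. For $\lambda=0.21$ we have $f(5)<2.29$, $f(6)<1.63$ and $f(7)<1.33$. With $w=7$, Proposition 4.1 bounds the relative variance by

$$
\frac14+\frac{1960\cdot2.29+15353\cdot1.63+15454\cdot1.33}{32768}-1<0.78 .
$$

An expected length of $10.5$ therefore gives the same guarantee.

## 5 Conclusion

The bound of Boreale and Gorla follows from the second-moment identity, an injection and the monotonicity of $f$. The minimum distance serves only to exclude the distances $1,\dots,d-1$ and to make the bit flipping injective.

Each ingredient has a known source. The computation in Lemma 3.1 is standard in this area (see [3], [1, Section 3] and [9, Lemma 13]), and the parity formula in it appears in Gallager's work [4]. Lemma 3.2 is Hamming's sphere-packing idea [6] applied to words of one weight. Its refinement $b_j$ is the classical packing form of Johnson's bound for constant-weight codes [7]. Subtracting a threshold is the usual way to prove the "bathtub principle" [8, Theorem 1.14], and amounts to weak duality for the linear program in [2].

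The closest work is [2], from which we keep the statement and, as in [3], the grouping of models by distance. We know of no other proof of the theorem for general $d$. Without a distance assumption, Zhao et al. [14, Lemma 2] treat larger sets of models through a separate monotonicity lemma for the bound of [3]. Achlioptas and Theodoropoulos [1, Section 8] bound a similar average that includes the term $\tau=\sigma$, for more general distributions of constraints. Meel and Akshay [9] obtain variance bounds of a different form from isoperimetric inequalities, also without a distance assumption.
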